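# Asynchronous Distributionally Robust Optimization with Non-Convex Objectives: Two Delay Moments Govern the Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed distributionally robust optimization (DRO), a master trains one model against the worst reweighting of $N$ workers' losses, and the workers reply at different speeds. For smooth non-convex losses, Jiao, Yang and Song proved that an asynchronous method reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-6})$ iterations. A prox-linear method that waits for all workers needs $O(\tau\varepsilon^{-2})$, where $\tau$ is the largest delay. We propose **A**synchronous **L**inearization with **OF**fse**T**s (ALOFT), which needs $O(\tau+(\bar\tau_1+\bar\tau_2)\varepsilon^{-2})$ iterations for every convex uncertainty set. Here $\bar\tau_1$ is the worst-case mean delay, and $\bar\tau_2^2$ is the second moment of the delay over the mass that the adversary can move. We also prove a lower bound for all randomized algorithms. For the usual uncertainty sets around a uniform prior, and at least logarithmically many stragglers, the bounds match up to a factor $O(\log\tau)$. They match up to a constant when the number of speed classes is bounded. It follows that stragglers can be polynomially more costly in DRO than in learning with fixed weights.

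## 1 Introduction

Suppose that worker $j\in\{1,\dots,N\}$ holds a smooth, possibly non-convex loss $f_j$, and write $\mathbf f=(f_1,\dots,f_N)$. When the workers' data differ, a model trained with fixed weights may serve some of them badly. DRO guards against this by solving

$$\min_{x\in\mathcal X}\ \Phi(x),\qquad \Phi(x):=\max_{p\in\mathcal P}\ p^\top\mathbf f(x).\tag{1}$$

The set $\mathcal X$ is closed and convex. The uncertainty set $\mathcal P$ is a closed convex set of probability vectors containing a prior $q$.

Jiao, Yang and Song [1] introduced the asynchronous algorithm ASPIRE-EASE for the consensus form of (1). Their Theorem 1 bounds its iteration complexity by $O(\varepsilon^{-6})$. That guarantee refers to a finite list of cutting planes, which is frozen after an initial period. It also assumes lower and upper bounds on the movement of the iterates.

Three questions remain. First, can an asynchronous method solve (1) itself in $O(\varepsilon^{-2})$ iterations, with no assumption on its trajectory? Second, can it be provably faster than waiting for the slowest worker? Third, how does the degree of robustness change the unavoidable cost of delays?

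The answers involve two quantities. If worker $j$ replies at least once every $\tau_j$ iterations, let $\tau=\max_j\tau_j$ and

$$\bar\tau_1=\max_{p\in\mathcal P}\sum_jp_j\tau_j,\qquad \bar\tau_2=\Big(\max_{p\in\mathcal P}\sum_j|p_j-q_j|\,\tau_j^2\Big)^{1/2}.\tag{2}$$

Always $\bar\tau_1\le\tau$ and $\bar\tau_2\le\sqrt2\,\tau$, and both can be far smaller. The first accounts for stale gradients, whose error is linear in the delay. The second accounts for stale loss values, whose error is quadratic in the delay and matters only when the weights can move.

**Contributions.**

**1.** ALOFT attains gradient residual $\varepsilon$, with weights that are $\delta$-optimal for the adversary, within
$$\tau+64\,\bar\tau_1\frac{L\Delta}{\varepsilon^2}+32\,\bar\tau_2\frac{\sqrt L\,\Delta}{\varepsilon\sqrt\delta}$$
iterations, where $L$ is the smoothness constant and $\Delta$ is the initial gap (Theorem 1). For the stationarity gap of [1], this improves $O(\varepsilon^{-6})$ to $O(\varepsilon^{-2})$.

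**2.** We prove a lower bound with the same two-term form for every randomized algorithm (Theorem 2). Corollary 2 gives conditions under which the bounds match.

**3.** For the $CD$-norm set of [1] on a two-speed system, we determine the optimal complexity up to constants. The robustness budget $\Gamma$ enters through $\sqrt\Gamma$; see (9).

## 2 Preliminaries

### 2.1 Distributionally Robust Optimization

Federated versions of (1) were studied in [3, 4, 5], and [2] extends ASPIRE-EASE to further uncertainty sets. Our running example is the $CD$-norm set of [1], which consists of the probability vectors satisfying

$$|p_j-q_j|\le\tilde p_j\ \ \forall j,\qquad \sum_j|p_j-q_j|/\tilde p_j\le\Gamma.\tag{3}$$

The closest complexity results fall into three groups.

*Minimax methods.* For general smooth nonconvex-concave problems, the optimal deterministic complexities are $\Theta(\varepsilon^{-5/2})$ for game stationarity and $\Theta(\varepsilon^{-3})$ for Moreau-envelope stationarity [6, 7, 8]. A synchronous decentralized method for the maximum of $N$ losses needs $O(\varepsilon^{-3})$ iterations [9]. The general lower bounds do not apply here, because (1) is linear in $p$ and the master sees each worker's gradient separately.

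*Prox-linear methods.* These use $O(\varepsilon^{-2})$ linearizations of $\mathbf f$ [10, 11]. Waiting for all workers before each step therefore gives $O(\tau L\Delta/\varepsilon^2)$ iterations. This is the strongest baseline we know. The exponent 2 is inherited from it, and our contribution is the dependence on the delays and on $\mathcal P$.

*Asynchronous methods.* For smooth minimization, the maximum delay can often be replaced by an average [12, 13], and optimal time complexities are known in several stochastic models [14]. These results do not cover the nonsmooth function $\Phi$. Section 5 shows that an average delay does not suffice for (1).

### 2.2 Asynchronous Protocol

We use the master-worker protocol of [1], with a separate delay bound for each worker. At iteration $0$ every worker receives a point. At iteration $t\ge1$, a possibly empty set $\mathbf Q^t$ of workers is *active*. Each active worker delivers the exact value and gradient of its loss at the last point it received. The master then forms $x^t$ and sends a new point to each active worker.

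Iteration $0$ counts as an activation of every worker. Each activation of worker $j$ is followed by another within $\tau_j$ iterations. The schedule is otherwise arbitrary.

## 3 ALOFT

The master keeps $x^t=x^0$ for $t<\tau$, and it always sends $x^t$ to the active workers. Put $d_t=\|x^t-x^{t-1}\|^2$ and
$$\ell_j^i(x)=f_j(x^i)+\langle\nabla f_j(x^i),x-x^i\rangle .$$

For $t\ge\tau$, let $b_j\le t$ be the latest activation of worker $j$, and let $a_j$ be the one before it. Thus the master's newest linearization of $f_j$ is $\ell_j^{a_j}$, and
$$b_j-a_j\le\tau_j,\qquad t-b_j<\tau_j.$$
Iteration $t\ge\tau$ has three steps, with parameters $\kappa,\xi,v$ specified in Setting 1.

**1)** The master raises each linearization by an offset:

$$M_j^t(x)=\ell_j^{a_j}(x)+r_j^t,\qquad r_j^t=L\tau_j\Big(\sum_{a_j<i<t}d_i+\sum_{b_j<i<t}d_i\Big).\tag{4}$$

**2)** For $p\in\mathcal P$, define the gradient projection step
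$$x^t(p)=\mathrm{Proj}_{\mathcal X}\Big(x^{t-1}-\frac1\kappa\sum_jp_j\nabla f_j(x^{a_j})\Big).$$
With $\mathbf M^t=(M_1^t,\dots,M_N^t)$, the master finds $p^t\in\mathcal P$ such that $x^t:=x^t(p^t)$ satisfies

$$\max_{p\in\mathcal P}\ (p-p^t)^\top\mathbf M^t(x^t)\le\xi.\tag{5}$$

**3)** The master stops if

$$\sum_{i=\tau}^td_i\le(t-\tau+1)v^2.\tag{6}$$

> **Algorithm 1: ALOFT**
>
> Send $x^0$ to all workers. For $t=1,2,\dots$:
> 1. Store the values and gradients delivered by $\mathbf Q^t$.
> 2. If $t<\tau$, set $x^t=x^0$. Otherwise compute $(x^t,p^t)$ from (4) and (5), and return this pair if (6) holds.
> 3. Send $x^t$ to the workers in $\mathbf Q^t$.

Step 2 is an inexact prox-linear step [10, 11]. Stored local models appear in [15, 16], componentwise upper models in [17], and sums of recent squared steps in asynchronous Lyapunov functions such as [18]. The point of (4) is to place these sums *inside* the maximum over $\mathcal P$. The offset of a slow worker then builds up gradually and absorbs the jump in its model when a new reply arrives.

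**Cost of Step 2.** This step needs no communication. The concave function
$$p\mapsto\min_{x\in\mathcal X}\Big\{p^\top\mathbf M^t(x)+\frac\kappa2\|x-x^{t-1}\|^2\Big\}$$
has gradient $\mathbf M^t(x^t(p))$. The left side of (5) is its Frank–Wolfe gap, so any maximizer satisfies (5).

If the stored gradients have norm at most $G$, this function has curvature constant $C_f\le4G^2/\kappa$. The Frank–Wolfe method produces an iterate with gap $O(C_f/k)$ within $k$ steps [19, Theorem 2]. For $\delta\ge\varepsilon^2/L$, Step 2 therefore takes $O(1+G^2/\varepsilon^2)$ projections and linear maximizations over $\mathcal P$. Each linear maximization is the cutting plane generation subproblem of [1]. Unlike ASPIRE-EASE, our method has an inner loop at the master, but the total number of inner steps is $O(\varepsilon^{-4})$.

## 4 Convergence Analysis

**Definition 1** (Stationarity). A pair $(x,p)\in\mathcal X\times\mathcal P$ is *$(\varepsilon,\delta)$-stationary* if
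$$\mathrm{dist}\Big(0,\ \sum_jp_j\nabla f_j(x)+\mathcal N_{\mathcal X}(x)\Big)\le\varepsilon,\qquad \Phi(x)-p^\top\mathbf f(x)\le\delta,$$
where $\mathcal N_{\mathcal X}$ is the normal cone. A point $x$ is $(\varepsilon,\delta)$-stationary if this holds for some $p$.

**Assumption 1** (Smoothness and initial gap). Every $\nabla f_j$ is $L$-Lipschitz on $\mathcal X$, and $\Phi(x^0)-\inf_{\mathcal X}\Phi\le\Delta$.

**Setting 1** (Parameters). Given $\varepsilon,\delta>0$, set
$$\kappa=4L\bar\tau_1+2\bar\tau_2\,\varepsilon\sqrt{L/\delta},\qquad v=\frac{\varepsilon}{2\kappa},\qquad \xi=\min\Big\{\frac{\varepsilon^2}{16\kappa},\frac\delta4\Big\}.$$

**Theorem 1** (Iteration complexity). *Under Assumption 1 and Setting 1, on every schedule allowed in Section 2.2, ALOFT returns an $(\varepsilon,\delta)$-stationary pair at an iteration*

$$T\le\tau+64\,\bar\tau_1\frac{L\Delta}{\varepsilon^2}+32\,\bar\tau_2\frac{\sqrt L\,\Delta}{\varepsilon\sqrt\delta}.\tag{7}$$

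The proof is in Appendix A. Two choices of $\delta$ give the customary criteria.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(a) With tolerances $(\varepsilon/2,\varepsilon/2)$, ALOFT stops after*
$$O\big(\tau+\bar\tau_1L\Delta\,\varepsilon^{-2}+\bar\tau_2\sqrt L\,\Delta\,\varepsilon^{-3/2}\big)$$
*iterations. Its output, completed by the auxiliary variables in Appendix C, has stationarity gap at most $\varepsilon$ in the sense of [1, Definition 1], provided that the boxes of [1] contain those variables. This holds for every finite list of cutting planes from $\mathcal P$ that includes $p^T$.*

*(b) Let $\Phi_{1/2L}(x)=\min_{x'\in\mathcal X}\{\Phi(x')+L\|x'-x\|^2\}$ be the Moreau envelope. With $\delta=\varepsilon^2/L$, the output satisfies $\|\nabla\Phi_{1/2L}(x^T)\|\le4\varepsilon$, and*
$$T\le\tau+64(\bar\tau_1+\bar\tau_2)L\Delta/\varepsilon^2 .$$

Besides its exponent, (7) differs from [1, Theorem 1] in that it concerns the whole uncertainty set and makes no assumption on the trajectory. It also has no explicit dependence on $N$, the dimension, or the size of the gradients. Compared with the waiting prox-linear method, the bound in (b) is never worse by more than a constant factor. The next section shows that it can be better by a polynomial factor.

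## 5 Lower Bound

Consider the *periodic schedule*, in which worker $j$ is active exactly at the multiples of $\tau_j$. An *algorithm* is any randomized rule that chooses iterates and query points in $\mathcal X$ from the replies received so far. It knows $\mathcal X$, $\mathcal P$, $L$, $\Delta$ and the schedule. It may send different points to different workers, and its computation is unrestricted.

**Definition 2** (Solid set). $\mathcal P$ is *solid* if, for each $p\in\mathcal P$, it contains every probability vector lying coordinatewise between $q$ and $p$.

The set (3), boxes containing $q$, and $\phi$-divergence balls around $q$ are solid for any prior.

Let $n_0=\lceil96\ln(16N\tau)\rceil$ and $A_s=\{j:\tau_j\ge s\}$. Define
$$\mu(s)=\max_{p\in\mathcal P}\sum_{j\in A_s}p_j,$$
$$m(s)=\max\Big\{\sum_{j\in A_s}\theta_j:\ p\in\mathcal P,\ \ 0\le\theta_j\le|p_j-q_j|,\ \ \theta_j\le\frac1{n_0}\sum_{i\in A_s}\theta_i\ \ \forall j\in A_s\Big\}.$$
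Thus $\mu(s)$ is the largest total weight of the slow workers. The quantity $m(s)$ is their movable weight, counted only if it is spread over at least $n_0$ of them.

**Theorem 2** (Lower bound). *There is a universal constant $c>0$ with the following property. Let $\mathcal P$ be solid, $\delta\ge\varepsilon^2/L$, and $s\in\{1,\dots,\tau\}$. For every algorithm on the periodic schedule, there is an instance satisfying Assumption 1, with $\mathcal X$ a box, on which the following holds with probability at least $3/4$. No iterate $x^t$ with*

$$t<c\,s\Big(\mu(s)\frac{L\Delta}{\varepsilon^2}+\sqrt{m(s)}\,\frac{\sqrt L\,\Delta}{\varepsilon\sqrt\delta}\Big)-s\tag{8}$$

*lies within distance $\varepsilon/L$ of an $(\varepsilon,\delta)$-stationary point.*

The proof is in Appendix B. With $\delta=\varepsilon^2/L$, the theorem also covers the Moreau criterion. Indeed, if $\|\nabla\Phi_{1/2L}(x)\|\le\varepsilon$, then the proximal point of $x$ is within $\varepsilon/(2L)$ of $x$, and it is $(\varepsilon,0)$-stationary by Danskin's theorem.

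The first term of (8) adapts the randomized chain method of [20, 21], and the idea of dividing a chain between machines goes back to [22]. The second term needs a further mechanism. Each link of our chain is guarded by a random key, whose bits are stored in the slow workers' loss *values*. The maximum over $\mathcal P$ forces any candidate stationary point to match the key, but an algorithm must wait for the slow workers to learn it.

Let $T^\star$ be the least $t$ such that some algorithm, on every instance satisfying Assumption 1 with the periodic schedule, has an $(\varepsilon,\delta)$-stationary iterate by iteration $t$ with probability at least $1/2$. Let $H\le1+\log_2\tau$ be the number of *speed classes*, meaning intervals $(\tau/2^{i+1},\tau/2^i]$ that contain some $\tau_j$.

**Corollary 2** (Optimality). *Let $q$ be uniform, let $\mathcal P$ be solid and permutation invariant, and let $\delta\ge\varepsilon^2/L$. Suppose that at least $2n_0$ workers have $\tau_j>\tau/2$. Then, for a universal $c'>0$,*
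$$T^\star\ge c'\Big(\frac{\bar\tau_1}{H}\frac{L\Delta}{\varepsilon^2}+\frac{\bar\tau_2}{\sqrt H}\frac{\sqrt L\,\Delta}{\varepsilon\sqrt\delta}\Big)-\tau .$$
*Hence (7) is optimal up to a factor $O(H)$, apart from the additive term $\tau$.*

**The cost of robustness.** Take (3) with $q_j=\tilde p_j=1/N$. Let $n$ workers have delay $\tau$ and the others delay $1$, where $2n_0\le n\le N/2$ and $0\le\Gamma\le n$. Then $H\le2$ and
$$\tfrac12+\tfrac{n\tau}N\le\bar\tau_1\le1+\tfrac{2n\tau}N,\qquad \tfrac{\Gamma\tau^2}{2N}\le\bar\tau_2^2\le\tfrac{\Gamma\tau^2}N .$$
The lower estimate for $\bar\tau_2$ comes from moving mass $\Gamma/(2N)$ evenly from the fast workers to the slow ones. For $\delta=\varepsilon^2/L$ and all sufficiently small $\varepsilon$, we obtain

$$T^\star=\Theta\Big(\Big(1+\frac{n\tau}N+\tau\sqrt{\frac\Gamma N}\Big)\frac{L\Delta}{\varepsilon^2}\Big).\tag{9}$$

For example, let $n=\tau=\sqrt N$ with $N$ large. The optimal factor in front of $L\Delta/\varepsilon^2$ is $\Theta(1)$ for fixed weights ($\Gamma=0$) and $\Theta(N^{1/4})$ for $\Gamma=n$. Waiting for all workers gives the factor $N^{1/2}$. Throughout this example, the mean delay is at most $3$ under every $p\in\mathcal P$.

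## 6 Conclusion

Asynchronous non-convex DRO can be solved in $O(\varepsilon^{-2})$ iterations, with a constant governed by two moments of the delays. The second moment is a cost of robustness that no algorithm avoids in general. As in the analysis of [1], values and gradients are exact here. The factor $O(H)$ between our bounds remains open, as does the necessity of the second term when there are fewer than logarithmically many slow workers.

## Appendix A: Proof of Theorem 1

Smoothness and the Cauchy–Schwarz inequality give, for $i\le k$,

$$|f_j(x)-\ell_j^i(x)|\le\frac L2\|x-x^i\|^2,\qquad \|x^k-x^i\|^2\le(k-i)\sum_{i<l\le k}d_l.\tag{A.1}$$

**Lemma 1.** *For every $j$ and $t\ge\tau$,*
$$M_j^t(x^{t-1})\ge f_j(x^{t-1}),\qquad M_j^{t+1}(x^t)\le M_j^t(x^t)+2L\tau_jd_t .$$

***Proof.*** Let $a=a_j$ and $b=b_j$ be the indices at iteration $t$. Since $t-1-a\le2\tau_j$, (A.1) gives
$$f_j(x^{t-1})-\ell_j^a(x^{t-1})\le L\tau_j\sum_{a<i<t}d_i\le r_j^t .$$
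This is the first inequality. For the second, observe that

$$r_j^t+2L\tau_jd_t\ge L\tau_j\Big(\sum_{a<i\le t}d_i+\sum_{b<i\le t}d_i\Big).\tag{A.2}$$

If $j\notin\mathbf Q^{t+1}$, the linearization is unchanged and the right side of (A.2) equals $r_j^{t+1}$, which proves the claim.

If $j\in\mathbf Q^{t+1}$, the index pair becomes $(b,t+1)$, so
$$M_j^{t+1}=\ell_j^b+L\tau_j\sum_{b<i\le t}d_i.$$
The change of linearization satisfies
$$\begin{aligned}\ell_j^b(x^t)-\ell_j^a(x^t)&=f_j(x^b)-\ell_j^a(x^b)+\langle\nabla f_j(x^b)-\nabla f_j(x^a),x^t-x^b\rangle\\&\le L\|x^b-x^a\|^2+\tfrac L2\|x^t-x^b\|^2\\&\le L\tau_j\sum_{a<i\le t}d_i .\end{aligned}$$
Combining this with (A.2) finishes the proof. ∎

**Lemma 2.** *If ALOFT does not stop in iterations $\tau,\dots,\tau+n-1$, then*
$$\sum_{t=\tau}^{\tau+n-1}d_t\le\frac{2(\Delta+n\xi)}\kappa .$$

***Proof.*** Let $V^t=\max_{p\in\mathcal P}p^\top\mathbf M^t(x^{t-1})$. Then $V^\tau=\Phi(x^0)$. By Lemma 1 and the nonnegativity of the weights, $V^t\ge\Phi(x^{t-1})\ge\Phi(x^0)-\Delta$.

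The optimality condition of the projection gives
$$(p^t)^\top\mathbf M^t(x^t)\le(p^t)^\top\mathbf M^t(x^{t-1})-\kappa d_t\le V^t-\kappa d_t .$$
Using Lemma 1, then (5), and then $\kappa\ge4L\bar\tau_1$, we get
$$V^{t+1}\le\max_{p\in\mathcal P}p^\top\mathbf M^t(x^t)+2L\bar\tau_1d_t\le V^t-\frac\kappa2d_t+\xi .$$
Summing over $t$ proves the lemma. ∎

***Proof of Theorem 1.*** Suppose that (6) fails in iterations $\tau,\dots,\tau+n-1$, where $n\ge1$. Since $2\xi/\kappa\le v^2/2$, Lemma 2 gives
$$nv^2<\frac{2\Delta}\kappa+\frac{nv^2}2 .$$
Hence $n<16\kappa\Delta/\varepsilon^2$. The algorithm thus stops at some $T\le\tau+16\kappa\Delta/\varepsilon^2$, which is (7).

To prove stationarity, we use the first-passage argument behind Riesz's rising sun lemma. Inequality (6) holds at $T$ and fails at each $i\in[\tau,T)$. Also, $d_l=0$ for $l<\tau$. Subtracting, and then applying (A.1), yields

$$\sum_{i<l\le T}d_l\le(T-i)v^2,\qquad \|x^T-x^i\|\le(T-i)v\qquad\text{for all }0\le i\le T.\tag{A.3}$$

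In particular, at iteration $T$ we have $\|x^T-x^{a_j}\|\le2\tau_jv$ for all workers simultaneously.

The projection step gives
$$\kappa(x^{T-1}-x^T)-\sum_jp_j^T\nabla f_j(x^{a_j})\in\mathcal N_{\mathcal X}(x^T).$$
The gradient residual in Definition 1 is therefore at most
$$\kappa v+2Lv\sum_jp_j^T\tau_j\le\tfrac32\kappa v\le\varepsilon .$$

Finally, put $E_j=M_j^T(x^T)-f_j(x^T)$. By (A.1) and (A.3), the linearization error is at most $2L\tau_j^2v^2$ in absolute value, and $0\le r_j^T\le3L\tau_j^2v^2$. So $|E_j|\le5L\tau_j^2v^2$. For any $p\in\mathcal P$, (5) now gives
$$\begin{aligned}(p-p^T)^\top\mathbf f(x^T)&\le\xi+\sum_j\big(|p_j-q_j|+|p_j^T-q_j|\big)|E_j|\\&\le\xi+10L\bar\tau_2^2v^2\le\frac\delta4+\frac{5\delta}8 .\end{aligned}$$
The last step uses $\kappa\ge2\bar\tau_2\varepsilon\sqrt{L/\delta}$. Maximizing over $p$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Write $A=A_s$, $\mu=\mu(s)$ and $m=m(s)$. Since $q\in\mathcal P$, we have $m\le2\mu$. We may assume $\mu>0$, because otherwise (8) is vacuous.

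We build one normalized instance for each term of (8), with tolerances $(1/8,\delta')$ and starting point $0$. We rescale them at the end.

### B.1 Construction

Fix a nondecreasing $C^1$ function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, with $\chi'\le8$ and $\chi'$ Lipschitz. A piecewise quadratic function will do. Define
$$\psi(r)=\int_0^r\min\{1,(|r'|-1)_+\}\,dr',\qquad \varphi(r)=r-\psi(r).$$
Then $\psi=\psi'=0$ on $[-1,1]$, $\psi'=1$ outside $(-2,2)$, $\psi'+\varphi'=1$, and $|\varphi|\le3/2$.

Let $K,D\ge1$ be integers and let $R\ge96$. The variable $x$ contains blocks
$$w_1,\dots,w_K\in[-R/\sqrt D,R/\sqrt D]^D.$$
Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm1/\sqrt D\}^D$, and put $y_k=\langle u_k,w_k\rangle\in[-R,R]$. Define
$$C_k=\{y\in\mathbb R^K:\ y_i=R\ \text{for }i<k,\ \ |y_k|\le2\},\qquad B_k(y)=1-\chi\Big(\frac18+\frac{\mathrm{dist}(y,C_k)}R\Big).$$

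The function $B_k$ equals $1$ within distance $R/8$ of $C_k$ and vanishes beyond distance $3R/8$. Distinct sets $C_k$ are at least $R-2>3R/4$ apart, so the $B_k$ have disjoint supports.

We have $\|\nabla B_k\|\le8/R$. Moreover, $\nabla B_k$ is $O(R^{-2})$-Lipschitz, because the gradient of the distance to a convex set is locally $(8/R)$-Lipschitz where that distance exceeds $R/8$.

Both instances use the function
$$F(x)=-\sum_{k=1}^K\psi(y_k)-\sum_{k=1}^KB_k(y)\,g_k\,\varphi(y_k),$$
with gates $g_k\in[0,1]$ specified next.

**Instance I.** Take $g_k\equiv1$, $R=96$, $\beta=0$, and any $\delta'>0$. Set
$$f_j=\frac2\mu(F+KR+\delta')\quad(j\in A),\qquad f_j=0\quad(j\notin A).$$

**Instance II** (for $m>0$ and $\delta'\le1$). Let $(\hat p,\theta)$ attain $m(s)$, and put $p^0=(\hat p+q)/2$. Each $\theta_j$ is at most $m/n_0\le m/6$. We can therefore choose $I\subset\{j\in A:\theta_j>0\}$ such that
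$$\theta_I:=\sum_{j\in I}\theta_j\in[m/3,m/2].$$
For $j\in I$, put $\omega_j=\theta_j/\theta_I\le3/n_0$. Let $\beta=44/\theta_I$, and require $R\ge96+64\beta\mu$.

Append to $x$ a block $z\in\prod_{j\in I}[-\sqrt{\omega_j},\sqrt{\omega_j}]$. Draw keys $\sigma_1,\dots,\sigma_K$ uniformly from the vertices of this box, independently of each other and of the $u_k$. The keys are unit vectors. Set
$$g_k=\chi(\langle\sigma_k,z\rangle),\qquad \pi(y)=\sum_kB_k(y)\sigma_k .$$
Let $e_j=\beta(z_j-\pi_j(y))/\sqrt{\omega_j}$ for $j\in I$, and let $e_j=0$ otherwise. The losses are
$$f_j=F+e_j-\beta\sum_{i\in I}\frac{p_i^0z_i}{\sqrt{\omega_i}},\qquad j=1,\dots,N .$$

Solidity is used only through the inequality

$$\max_{p\in\mathcal P}\ (p-p^0)^\top e\ge\frac12\sum_{j\in I}\theta_j|e_j|.\tag{B.1}$$

To prove it, add $\frac12\theta_j\,\mathrm{sign}(e_j)$ to $p_j^0$ for each $j\in I$. Restore the total mass on $A\setminus I$ in proportion to $\theta_j$. Since $\theta_I\le m/2$, each coordinate $j\in A$ changes by at most $\theta_j/2$. The resulting vector lies between $q$ and $\hat p$, so it belongs to $\mathcal P$.

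### B.2 Three Lemmas

**Lemma 3** (Regularity). *There is a universal $C_0\ge1$ such that every $f_j$ is $(2C_0/\mu)$-smooth in Instance I and $C_0(1+\beta/R^2)$-smooth in Instance II. In both instances, $\Phi(0)-\inf\Phi\le2KR$.*

***Proof.*** The linear map $w\mapsto y$ has norm $1$, so $\sum_k\psi(y_k)$ is $1$-smooth. Each term $B_kg_k\varphi(y_k)$ is a product of three functions whose values, gradients and smoothness constants are universally bounded. These terms have disjoint supports, so their sum is $O(1)$-smooth. For the same reason, $\pi_j/\sqrt{\omega_j}=\sum_k\pm B_k$ is $O(R^{-2})$-smooth. All remaining terms are affine.

Next, $F(0)=0$. Each quantity $\psi(y_k)+B_kg_k\varphi(y_k)$ is a convex combination of $\psi(y_k)$ and $y_k$, so $F\ge-KR$. This settles Instance I, where $\Phi=2(F+KR+\delta')$.

In Instance II,
$$\Phi=F+\max_{p\in\mathcal P}(p-p^0)^\top e-\beta\sum_{j\in I}\frac{p_j^0\pi_j}{\sqrt{\omega_j}} .$$
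The middle term is nonnegative everywhere. At $x=0$ it is at most $2\beta\mu$, since there $|e_j|\le\beta$. The last term has absolute value at most $\beta\mu$. The gap is thus at most $KR+4\beta\mu\le2KR$. ∎

**Lemma 4** (No early stationary point). *In either instance, no point with $|y_K|\le2$ is $(1/8,\delta')$-stationary.*

***Proof.*** Suppose that $(x,p)$ is stationary and $|y_K|\le2$.

In Instance I, put $p_A=\sum_{j\in A}p_j$. Then
$$\delta'\ge\Phi-p^\top\mathbf f\ge(\mu-p_A)\,2\delta'/\mu,$$
so $p_A\ge\mu/2$. Hence $\sum_jp_j\nabla f_j$ is a multiple of $\nabla F$ with factor at least $1$. Let $G=\nabla F(x)$ in this case, and let $G=\sum_jp_j\nabla f_j(x)$ in Instance II. In both cases,

$$\langle G,x'-x\rangle\ge-\tfrac18\|x'-x\|\qquad\forall x'\in\mathcal X.\tag{B.2}$$

The $w_i$-block of $G$ is $(-\gamma_i+\eta_i)u_i$, where
$$\gamma_i=\psi'(y_i)+B_ig_i\varphi'(y_i)$$
and $\eta\in\mathbb R^K$ collects the terms containing some $\nabla B_k$. At most one $\nabla B_k$ is nonzero, so
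$$\|\eta\|\le\frac8R\Big(\frac32+\beta\mu\Big)\le\frac18 .$$

*Step 1: coordinates with $\gamma_i=1$ are close to $R$.* Let $J$ be any set of such indices, and put $S_J=\sum_{i\in J}(R-y_i)$. Form $x'$ by replacing $w_i$ with $Ru_i$ for $i\in J$. Since $\|w_i\|\le R$, we have $\|x'-x\|^2\le2RS_J$. Now (B.2) gives $S_J\le\frac14\sqrt{2RS_J}$, that is,

$$S_J\le R/8.\tag{B.3}$$

*Step 2: one bump equals $1$.* Let $k$ be the first index with $|y_k|\le2$. Then $\gamma_i=1$ for every $i<k$. By (B.3), $\mathrm{dist}(y,C_k)\le R/8$. Thus $B_k(y)=1$ and all other $B_i$ vanish.

*Step 3: its gate is open.* In Instance I, $g_k=1$ by definition. In Instance II, we have $\pi(y)=\sigma_k$. Put $\alpha=\langle\sigma_k,z\rangle$, and apply (B.2) with $z$ replaced by $\sigma_k$. Since $\|\sigma_k-z\|\le2$,
$$-\chi'(\alpha)\varphi(y_k)(1-\alpha)-(p-p^0)^\top e\ge-\tfrac14 .$$
The first term vanishes unless $\alpha\in(1/4,1/2)$, so its absolute value is at most $8\cdot\frac32\cdot\frac34=9$. Hence $(p-p^0)^\top e\le10$.

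The losses differ from the $e_j$ by a common function, so
$$\max_{p'\in\mathcal P}(p'-p)^\top e=\Phi-p^\top\mathbf f\le1 .$$
Adding these two bounds and using (B.1), we find
$$11\ge\frac12\sum_{j\in I}\theta_j|e_j|=22\sum_{j\in I}\sqrt{\omega_j}\,|\sigma_{k,j}-z_j|=22(1-\alpha).$$
The last equality holds because $\sigma_k$ is a vertex of the box containing $z$. Therefore $\alpha\ge1/2$ and $g_k=1$.

In both instances, it follows that $\gamma_k=\psi'(y_k)+\varphi'(y_k)=1$. Then (B.3) with $J=\{k\}$ gives $R-2\le R/8$, a contradiction. ∎

**Lemma 5** (Slow discovery). *If $D$ is large enough, then for any algorithm and either instance, with probability at least $3/4$, every iterate $x^t$ with $t<sK/2$ has $|y_K|\le1$.*

***Proof.*** Let $\mathcal F_k$ be generated by the algorithm's random seed and $(u_i,\sigma_i)_{i\le k}$. The keys are absent in Instance I.

Call a point *$k$-blind* if $|y_i|\le1$ for all $i\ge k$. Obtain $f_j^{[k]}$ from $f_j$ by making three changes:

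- delete $\psi(y_i)$ from the first sum in $F$ for all $i\ge k$;
- replace $B_i$ by $0$ for all $i>k$;
- evaluate $B_k$ with $y_k$ replaced by $0$.

The function $f_j^{[k]}$ is $\mathcal F_k$-measurable. At $k$-blind points it has the same value and gradient as $f_j$.

In Instance II, call a query *$k$-lucky* if $\langle\sigma_k,z\rangle>1/4$. In Instance I, no query is lucky. If $j\notin A$ and the query is not $k$-lucky, then the reply from $f_j^{[k]}$ equals the reply from an $\mathcal F_{k-1}$-measurable function. In Instance I this function is zero. In Instance II it is $f_j^{[k]}$ without its $k$-th gate term, since $e_j=0$ and $g_k$ vanishes together with its gradient.

Consider an auxiliary run with consecutive phases $1,\dots,K$, the first starting at iteration $0$. Queries sent in phase $k$ are answered using $f_j^{[k]}$, at their scheduled times. Phase $k$ ends after $s$ iterations, or at the end of an earlier iteration in which a $k$-lucky query is sent. By induction, the run through phase $k$ is $\mathcal F_k$-measurable, and so are the replies to all queries sent by then.

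A worker in $A$ needs at least $s$ iterations to reply. So every reply arriving during phase $k$ answers either a query from an earlier phase, or a phase-$k$ query that is not $k$-lucky and was sent to a worker outside $A$. Consequently, the iterates and queries of phase $k$ form an initial part of an $\mathcal F_{k-1}$-measurable list. This list is obtained by continuing for $s$ iterations with the $\mathcal F_{k-1}$-measurable functions above. It contains $s$ iterates and at most $Ns$ queries.

The vectors $\sigma_k,u_k,\dots,u_K$ are independent of this list. For each listed point and each $i\ge k$, Hoeffding's inequality gives
$$\Pr\big(\langle\sigma_k,z\rangle>\tfrac14\big)\le\exp\Big(-\frac1{32\sum_j\omega_j^2}\Big)\le e^{-n_0/96}\le\frac1{16N\tau},$$
$$\Pr(|y_i|>1)\le2e^{-D/(2R^2)} .$$

Each phase is therefore shorter than $s$ with probability at most $1/16$. By Markov's inequality, at least $K/2$ phases have full length, except with probability $1/8$.

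Choose $D$ so that $2K^2(N+1)s\,e^{-D/(2R^2)}\le1/8$. Then, except with probability $1/8$, every point of every phase $k$ is $k$-blind. On this event all auxiliary replies are correct, so the true run coincides with the auxiliary run through phase $K$. A $k$-blind point has $|y_K|\le1$, which proves the lemma. ∎

### B.3 Rescaling

***Proof of Theorem 2.*** For $U>0$, put $\rho=U/(8\varepsilon)$. Replace $f_j(x)$ by $Uf_j(x/\rho)$ and $\mathcal X$ by $\rho\mathcal X$. This multiplies smoothness constants by $64\varepsilon^2/U$ and the initial gap by $U$. The tolerances $(\varepsilon,\delta)$ correspond to the normalized tolerances $(1/8,\delta')$ with $\delta'=\delta/U$.

Take $K=\lfloor\Delta/(2UR)\rfloor$, so that the gap is at most $\Delta$ by Lemma 3. Write
$$K_1=\frac{\mu L\Delta}{\varepsilon^2},\qquad K_2=\frac{\sqrt{mL}\,\Delta}{\varepsilon\sqrt\delta}.$$

*Case $K_2\le K_1$.* Use Instance I with $U=128C_0\varepsilon^2/(\mu L)$. The losses are $L$-smooth, and $\Delta/(2UR)$ is a universal multiple of $K_1$.

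*Case $K_2>K_1$.* Use Instance II with
$$U=128C_0\delta,\qquad R=96+64\beta\mu+\varepsilon\sqrt{\beta/(L\delta)} .$$
Then $\delta'\le1$. Since $\delta\ge\varepsilon^2/L$, the smoothness constant is at most
$$\frac{\varepsilon^2}{2\delta}\Big(1+\frac\beta{R^2}\Big)\le\frac L2+\frac L2 .$$
The inequalities $m\le2\mu$ and $K_2>K_1$ give
$$\frac12\le\frac\mu m<\frac{\varepsilon}{\sqrt{mL\delta}}.$$
Together with $\beta\le132/m$, this yields $R=O(\varepsilon/\sqrt{mL\delta})$. Hence $\Delta/(2UR)=\Omega(K_2)$.

In both cases, $\rho\ge\varepsilon/L$ and $sK/2\ge cs(K_1+K_2)-s$ for a universal $c>0$. If $K=0$, there is nothing to prove.

Otherwise, apply Lemma 5. Any point within normalized distance $1$ of an iterate with $|y_K|\le1$ has $|y_K|\le2$, so it is not stationary by Lemma 4. Averaging over the random vectors gives a fixed instance on which this holds with probability at least $3/4$ over the algorithm's seed. ∎

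## Appendix C: Proofs of the Corollaries

***Proof of Corollary 1.*** Let $(x,p)$ be an $(\varepsilon,\delta)$-stationary pair.

(a) With cutting planes written as probability vectors $p^l$, the augmented Lagrangian of [1] is
$$L_p=h+\sum_l\lambda_l\Big(\sum_jp_j^lf_j(w_j)-h\Big)+\sum_j\phi_j^\top(z-w_j)+\frac{\kappa_1}2\sum_j\|z-w_j\|^2,$$
where $\lambda_l\ge0$. The stationarity gap of [1] is the norm of the projected gradient mapping of $L_p$ in all its variables.

Set $w_j=z=x$, $h=\Phi(x)$ and $\phi_j=p_j\nabla f_j(x)$. Give the plane $p$ multiplier $1$ and every other plane multiplier $0$. These values are available after one further exchange, which takes at most $2\tau$ iterations.

The derivatives in $w_j$, $h$ and $\phi_j$ vanish. The derivative in $z$ is $\sum_jp_j\nabla f_j(x)$, so its gradient mapping has norm at most $\varepsilon$. The derivative in $\lambda_l$ is $(p^l)^\top\mathbf f(x)-\Phi(x)\le0$. Its gradient mapping is zero when $\lambda_l=0$, and has absolute value at most $\delta$ for the plane $p$. The gap is thus at most $\varepsilon+\delta$. Now apply Theorem 1 with both tolerances equal to $\varepsilon/2$.

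(b) Let $\hat x$ be the minimizer defining $\Phi_{1/2L}(x)$, and put $r=\|\hat x-x\|$. The minimized function is $L$-strongly convex, so
$$\Phi(\hat x)\le\Phi(x)-\tfrac32Lr^2.$$
Stationarity and smoothness give
$$\Phi(\hat x)\ge p^\top\mathbf f(\hat x)\ge\Phi(x)-\delta-\varepsilon r-\tfrac L2r^2 .$$
Hence $Lr^2\le\varepsilon r+\delta$. For $\delta=\varepsilon^2/L$, this implies $r\le2\varepsilon/L$, so $\|\nabla\Phi_{1/2L}(x)\|=2Lr\le4\varepsilon$. The iteration bound follows from (7). ∎

***Proof of Corollary 2.*** Let $\nu(s)=\max_{p\in\mathcal P}\sum_{j\in A_s}|p_j-q_j|$. We first show that $m(s)\ge\nu(s)/6$ whenever $n:=|A_s|\ge2n_0$.

Let $p$ attain $\nu(s)$. For one choice of sign, the positive entries of $e=\pm(p-q)$ on $A_s$ sum to at least $\nu(s)/2$. Let $S(k)$ be the sum of the $k$ largest entries of $e$. Then $S$ is concave, $S(0)=S(N)=0$, and $S(k^*)\ge\nu(s)/2$ for some $k^*\le n$.

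Take $k=\lfloor n/2\rfloor$, so that $n/3\le k\le N/2$. Concavity gives $S(k)\ge S(k^*)/3\ge\nu(s)/6$, whether $k\le k^*$ or $k>k^*$. By permutation invariance and convexity, $\mathcal P$ contains a vector $p'$ with $|p'_j-q_j|=S(k)/k$ on $k$ workers of $A_s$. Since $k\ge n_0$, it follows that $m(s)\ge S(k)\ge\nu(s)/6$.

Now let $s_1,\dots,s_H$ be the smallest delays in the speed classes. Every delay in class $i$ is below $2s_i$. Every $A_{s_i}$ contains the slowest class, so it has at least $2n_0$ members. Splitting the sums in (2) by class gives
$$\bar\tau_1\le2H\max_is_i\,\mu(s_i),\qquad \bar\tau_2^2\le4H\max_is_i^2\,\nu(s_i)\le24H\max_is_i^2\,m(s_i).$$
Apply Theorem 2 at a maximizer of each expression, and average the two resulting lower bounds on $T^\star$. ∎
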